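# An inverse mapping theorem and an iterative method for potential set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued mappings whose graph is locally, up to a linear shear, the graph of a Lipschitz gradient. In Hilbert spaces this class contains the subdifferentials of weakly convex functions and the Karush–Kuhn–Tucker mappings of problems with $C^{1,1}$ data. In a reflexive Banach space, we prove that such a mapping is strongly metrically regular as soon as the estimate $\|x-x'\|\le\kappa\|y-y'\|$ holds on its graph near the reference point. No surjectivity, monotonicity, compactness or differentiability of the mapping is assumed. In a Hilbert space the solution is then found by gradient steps of alternating sign, at a linear rate depending only on two Lipschitz constants. We also obtain two local results without the estimate. If the underlying gradient has an inner prederivative with full domain at a solution, the method converges linearly to it exactly when the inverse of that prederivative has finite outer norm. If the space is finite dimensional and the potential is semialgebraic, the method converges to a solution from every point near one.

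**Mathematics Subject Classification.** 49J53, 47J07, 47J25, 90C26.

**Keywords and phrases.** Inverse mapping theorem, inner prederivative, strong metric regularity, expansive mapping, potential operator, saddle point.

## 1. Introduction

In [9], Geoffroy and Marcelin introduced inner prederivatives of set-valued mappings and proved an inverse mapping theorem for them. That theorem assumes metric regularity, so the solvability of the inclusion $y\in F(x)$ is one of its hypotheses. Their paper ends with the suggestion that inner prederivatives should lead to iterative methods for such inclusions. This leaves two questions: when can solvability be deduced, and how can a solution be computed?

For general mappings, the estimate $\|x-x'\|\le\kappa\|y-y'\|$ on the graph helps with neither question, as shift operators show (Example 6.1). However, the inclusions that express optimality conditions come from a potential. We show that this structure answers both questions, even when the potential is neither convex, nor convex-concave, nor twice differentiable.

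For a Lipschitz gradient $T=\varphi'$, our results are as follows.

* In a reflexive space, the estimate $\|z-z'\|\le\kappa\|T(z)-T(z')\|$ forces $T$ to be open, and onto if it is defined everywhere (Thm. 2.3).
* In a Hilbert space, under the same estimate, the iteration $z_{k+1}=z_k+(-1)^k\lambda T(z_k)$ converges linearly to the zero of $T$ for small $\lambda>0$. The rate does not depend on the dimension, and the convergence is global if the hypotheses are (Thm. 3.3).
* Near a zero, the estimate can be replaced by the existence of an inner prederivative with full domain whose inverse has finite outer norm (Thm. 4.2). A variant that also evaluates $\varphi$ then has a cost nearly linear in the condition number (Thm. 4.3).
* In finite dimensions, if $\varphi$ is semialgebraic, local convergence requires no regularity at all (Thm. 5.1).

All spaces are real and nonzero. We write $X^*$ for the dual of a Banach space $X$, and we identify a Hilbert space with its dual. The closed ball with center $a$ and radius $r$ is $\mathbb B_r(a)$, and $\mathbb B:=\mathbb B_1(0)$. A function is $C^{1,1}$ if its derivative is locally Lipschitz. *Definable* means definable in a fixed o-minimal expansion of the real field; semialgebraic objects are definable.

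A set-valued mapping $H$ is positively homogeneous if its graph is a cone containing the origin. Its outer norm is $\|H\|^+:=\sup\{\|v\| \mid v\in H(h),\ \|h\|\le1\}$.

**Definition 1.1** (Inner prederivatives [9])**.** A positively homogeneous mapping $H$ is an inner prederivative of $F$ at $\bar x$ for $\bar y\in F(\bar x)$ if, for each $\delta>0$ and all sufficiently small $h$,
$$H(h)\subset F(\bar x+h)-\bar y+\delta\|h\|\mathbb B .$$

The mappings we consider are the following.

**Definition 1.2** (Potential mappings)**.** A mapping $F:X\rightrightarrows X^*$ is *potential* at $\bar x$ for $\bar y\in F(\bar x)$ if there are a bounded symmetric operator $B:X^*\to X$ and a $C^{1,1}$ function $\varphi$, defined near $\bar z:=\bar x+B\bar y$, such that $T:=\varphi'$ satisfies
$$y\in F(x)\iff y=T(x+By),\qquad\text{for all }(x,y)\text{ near }(\bar x,\bar y). \tag{1.1}$$

Thus $z\mapsto(z-BT(z),T(z))$ parametrizes $\operatorname{gph}F$ near $(\bar x,\bar y)$. When $B=\gamma I$ in a Hilbert space, $T$ is the Yosida approximation of $F$.

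**Proposition 1.3** (Examples)**.** *A mapping $F$ is potential at every point of its graph in each of the following cases.*

(i) *$F$ is the derivative of a $C^{1,1}$ function.*

(ii) *$X=X_1\times X_2$ is a product of Hilbert spaces, one of which may be absent, and*
$$F(x)=\nabla h(x)+\partial a(x_1)\times\big(-\partial b(x_2)\big),$$
*where $h$ is $C^{1,1}$ and $a,b$ are proper, convex and lower semicontinuous. If $\dim X<\infty$ and $h,a,b$ are definable, then $\varphi$ can be taken definable.*

*Proof.* In case (i), take $B=0$.

In case (ii), let $\nabla h$ be $\ell$-Lipschitz on $\mathbb B_r(\bar x)$. Put $J(x_1,x_2):=(x_1,-x_2)$ and $B:=\gamma J$, where $\gamma>0$ and $\gamma\ell\le1/2$. Let $P$ be the proximal mapping of $x\mapsto\gamma(a(x_1)+b(x_2))$. With $z=x+By$, we have
$$y\in F(x)\iff x=P\big(z-\gamma J\nabla h(x)\big).$$
For $\|z-\bar z\|<r/2$, the right-hand side defines a $\frac12$-contraction of $\mathbb B_r(\bar x)$. Its fixed point $x(z)$ is $2$-Lipschitz in $z$. Hence (1.1) holds with the Lipschitz mapping $T(z):=J(z-x(z))/\gamma$.

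It remains to find a potential for $T$. If $\xi\in\partial a(u)$ and $\xi'\in\partial a(u')$, then
$$0\le a(u')-a(u)-\langle\xi,u'-u\rangle\le\langle\xi'-\xi,u'-u\rangle,$$
and likewise for $b$. Therefore $\Psi(x):=h(x)+a(x_1)-b(x_2)$ satisfies
$$\Psi(x(z'))-\Psi(x(z))=\langle T(z),x(z')-x(z)\rangle+O(\|z'-z\|^2).$$
Set $\varphi(z):=\Psi(x(z))+\frac12\langle BT(z),T(z)\rangle$. Since $z=x(z)+BT(z)$, we get
$$\varphi(z')-\varphi(z)=\langle T(z),z'-z\rangle+O(\|z'-z\|^2).$$
Thus $T=\nabla\varphi$. The construction preserves definability. □

Case (ii) covers the first order conditions of min-max problems over closed convex sets, with an arbitrary $C^{1,1}$ payoff. It also covers the Karush–Kuhn–Tucker (KKT) system for minimizing $f(x_1)$ subject to $c(x_1)\in C$, with $f,c$ of class $C^{1,1}$ and $C$ closed and convex. For the latter, take $h=f(x_1)+\langle x_2,c(x_1)\rangle$, $a=0$, and $b$ the support function of $C$.

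Section 2 contains the inverse mapping theorem and Section 3 the iterative method. In Section 4 we relate its rate to inner prederivatives. Section 5 treats definable inclusions, with an application to constrained optimization. In Section 6 we discuss the hypotheses and compare our results with earlier work.

## 2. Inverse mapping theorem

Recall that $F$ is *metrically regular* at $\bar x$ for $\bar y$ if $d(x,F^{-1}(y))\le\kappa\, d(y,F(x))$ for some $\kappa$ and all $(x,y)$ near $(\bar x,\bar y)$. It is *strongly metrically regular* there if $F^{-1}$ has a single-valued Lipschitz localization around $\bar y$ for $\bar x$. The second property implies the first [8]. Our starting point is the following result.

**Theorem 2.1** (Geoffroy, Marcelin [9, Thm. 2.5])**.** *Let $F$ act between Banach spaces and be metrically regular at $\bar x$ for $\bar y$. If $H$ is an inner prederivative of $F$ there and $\|H^{-1}\|^+<\infty$, then $H^{-1}$ is an inner prederivative of $F^{-1}$ at $\bar y$ for $\bar x$.*

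We call a mapping $T$ *$\kappa$-expansive* on $U$ if
$$\|x-x'\|\le\kappa\|T(x)-T(x')\|\qquad\text{for all }x,x'\in U.$$
When $T=\varphi'$, this inequality says that the difference quotients of $\varphi$ have no approximate critical points. The next lemma exploits this.

**Lemma 2.2.** *Let $\varphi$ be $C^1$ on an open subset $U$ of a Banach space $X$, and let $T=\varphi'$ be $\kappa$-expansive on $U$. Let $\delta>0$, $\mathbb B_{2\delta}(x)\subset U$, and let $e\in X$ be a unit vector. Then there is $x'\in\mathbb B_{2\delta}(x)$ such that*
$$\langle T(x')-T(x),e\rangle\le-\frac{\delta}{4\kappa}.$$

*Proof.* For $0<s\le\delta$, define on $\mathbb B_\delta(x)$ the function
$$\psi(u):=\frac{\varphi(u+se)-\varphi(u)}{s}.$$
Choose $s$ so small that $\psi(x)\le\langle T(x),e\rangle+\delta/(4\kappa)$. By expansiveness,
$$\|\psi'(u)\|=\frac{\|T(u+se)-T(u)\|}{s}\ge\frac1\kappa. \tag{2.1}$$

Suppose that $\psi\ge\psi(x)-\delta/(2\kappa)$ on $\mathbb B_\delta(x)$. Ekeland's variational principle then gives $u\in\mathbb B_{2\delta/3}(x)$ with $\|\psi'(u)\|\le3/(4\kappa)$, contrary to (2.1). So some $u\in\mathbb B_\delta(x)$ satisfies $\psi(u)<\psi(x)-\delta/(2\kappa)$.

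By the mean value theorem, $\psi(u)=\langle T(x'),e\rangle$ for some $x'\in[u,u+se]$. This point has the required properties. □

**Theorem 2.3** (Open mapping theorem)**.** *Let $\varphi$ be $C^1$ on an open set $U\subset X$, and let $T=\varphi'$ be $\kappa$-expansive on $U$. Assume one of the following:*

(a) *$X$ is reflexive and, for each $x\in U$, $\|T(x')-T(x)\|=O(\|x'-x\|)$ as $x'\to x$;*

(b) *$X$ is a Hilbert space and, for each $x\in U$, $\|T(x')-T(x)\|=o(\|x'-x\|^{1/2})$ as $x'\to x$.*

*Then*
$$T(\mathbb B_r(x_0))\supset\mathbb B_{r/\kappa}(T(x_0))\qquad\text{whenever }\mathbb B_r(x_0)\subset U. \tag{2.2}$$
*In particular, if $U=X$ then $T$ is a bijection onto $X^*$ with a $\kappa$-Lipschitz inverse.*

*Proof.* Every reflexive space has an equivalent norm that is Fréchet differentiable off the origin [6, Chap. VII]. Let $|\cdot|$ be such a norm on $X^*$, scaled so that $\|\cdot\|\le|\cdot|$. In case (b), take the Hilbert norm. Fix $y\in X^*$ and set $\rho(x):=|T(x)-y|$.

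Let $x\in U$ satisfy $\rho(x)>0$. By reflexivity, the derivative of $|\cdot|$ at $w:=T(x)-y$ is a vector $e\in X$. Since $\langle w,e\rangle=|w|\ge\|w\|$, we have $\|e\|\ge1$. For small $\delta>0$, apply Lemma 2.2 with $e/\|e\|$. The resulting point $x'$ satisfies
$$\rho(x')=\rho(x)+\langle T(x')-T(x),e\rangle+o(\delta)\le\rho(x)-\frac{\delta}{4\kappa}+o(\delta).$$
Indeed, the remainder is $o(\|T(x')-T(x)\|)$ in case (a) and $O(\|T(x')-T(x)\|^2)$ in case (b), and both are $o(\delta)$. As $\|x'-x\|\le2\delta$, there are points $x'$ arbitrarily close to $x$ such that
$$\rho(x')<\rho(x)-\frac{\|x'-x\|}{9\kappa}. \tag{2.3}$$

Now let $\mathbb B_r(x_0)\subset U$ and suppose that $\rho(x_0)<r/(9\kappa)$. Ekeland's principle provides a point $x$, with $\|x-x_0\|\le9\kappa\rho(x_0)<r$, for which (2.3) fails for every $x'\in\mathbb B_r(x_0)$. Hence $T(x)=y$. This proves that $T$ is an open mapping.

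The set $A:=T(\mathbb B_r(x_0))$ is closed, because $T$ is continuous and expansive. Let $O$ be the open ball of radius $r/\kappa$ centered at $T(x_0)$. Every point of $A\cap O$ is the image of an interior point of $\mathbb B_r(x_0)$, so $A\cap O$ is open. It is also nonempty and closed in $O$. By connectedness $O\subset A$, and (2.2) follows. □

**Theorem 2.4** (Inverse mapping theorem)**.** *Let $X$ be reflexive and let $F:X\rightrightarrows X^*$ be potential at $\bar x$ for $\bar y$. The following assertions are equivalent.*

(i) *There are $\kappa>0$ and a neighborhood $W$ of $(\bar x,\bar y)$ such that*
$$\|x-x'\|\le\kappa\|y-y'\|\qquad\text{for all }(x,y),(x',y')\in W\cap\operatorname{gph}F.$$

(ii) *$F$ is strongly metrically regular at $\bar x$ for $\bar y$.*

*When they hold and $H$ is an inner prederivative of $F$ at $\bar x$ for $\bar y$ with $\|H^{-1}\|^+<\infty$, the mapping $H^{-1}$ is an inner prederivative of $F^{-1}$ at $\bar y$ for $\bar x$.*

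*Proof.* Clearly (ii) implies (i). Assume (i) and put $\kappa':=\kappa+\|B\|$. For $z$ near $\bar z$, the pair $(z-BT(z),T(z))$ lies in $W\cap\operatorname{gph}F$. Hence $T$ is $\kappa'$-expansive near $\bar z$.

By Theorem 2.3, every $y$ near $\bar y$ equals $T(z)$ for some $z$ with $\|z-\bar z\|\le\kappa'\|y-\bar y\|$. The point $x:=z-By$ is near $\bar x$, and $y\in F(x)$ by (1.1). Local uniqueness and Lipschitz dependence on $y$ follow from (i). The last assertion follows from Theorem 2.1. □

We also obtain a stability result in which the limit problem is not assumed to be solvable.

**Corollary 2.5.** *Let $U$ be an open convex subset of a reflexive space, and let $\mathbb B_r(x_0)\subset U$. Let $T_n=\varphi_n'$ be $L$-Lipschitz and $\kappa$-expansive on $U$, and suppose that $T_n(x)\to T(x)$ in norm for each $x\in U$. Then each $y$ with $\|y-T(x_0)\|<r/\kappa$ belongs to the range of $T$ and, for large $n$, to that of $T_n$. Moreover, $T_n^{-1}(y)\to T^{-1}(y)$ in norm.*

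*Proof.* Normalize $\varphi_n(x_0)=0$. Integration along segments shows that $\varphi_n$ converges pointwise to a function with derivative $T$. The mapping $T$ is $L$-Lipschitz and $\kappa$-expansive, so Theorem 2.3 applies to it as well as to $T_n$. With $x=T^{-1}(y)$, we get $\|T_n^{-1}(y)-x\|\le\kappa\|y-T_n(x)\|\to0$. □

## 3. An iterative method

From now on, $X$ is a Hilbert space, $U\subset X$ is open and convex, $T=\nabla\varphi$ is $L$-Lipschitz on $U$, and
$$0<\lambda\le\frac1{2L}.$$
By (1.1), solving $y\in F(x)$ near the reference point amounts to solving $T(z)=y$ and setting $x=z-By$. After subtracting $\langle y,\cdot\rangle$ from $\varphi$, we may assume that $y=0$. We consider the iteration
$$z_{k+1}=z_k+(-1)^k\lambda\,T(z_k). \tag{3.1}$$
For a subdifferential $F$ and $B=\gamma I$, this is the relaxed proximal point method with a relaxation parameter of alternating sign.

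Put $g_k:=T(z_k)$ and $d_k:=g_{k+1}-g_k$, so that
$$z_{k+2}-z_k=-(-1)^k\lambda d_k. \tag{3.2}$$
Neither $\varphi(z_k)$ nor $\|g_k\|$ need be monotone. The quantity that decreases is
$$E_k:=(-1)^k\big(\varphi(z_{k+1})-\varphi(z_k)\big)-\frac\lambda2\|g_k\|^2 .$$

**Lemma 3.1.** *As long as the points involved belong to $U$,*
$$\frac\lambda4\|g_k\|^2\le E_k\le\frac{3\lambda}4\|g_k\|^2, \tag{3.3}$$
$$E_k-E_{k+1}\ge\frac\lambda4\|d_k\|^2. \tag{3.4}$$

*Proof.* We use the bound $|\varphi(v)-\varphi(u)-\langle T(u),v-u\rangle|\le\frac L2\|v-u\|^2$. With $u=z_k$ and $v=z_{k+1}$, it gives
$$\Big|E_k-\frac\lambda2\|g_k\|^2\Big|\le\frac{L\lambda^2}2\|g_k\|^2,$$
and (3.3) follows. Next,
$$E_k-E_{k+1}=(-1)^k\big(\varphi(z_{k+2})-\varphi(z_k)\big)+\lambda\langle g_k,d_k\rangle+\frac\lambda2\|d_k\|^2 .$$
By (3.2) and the same bound, the first term on the right is at least $-\lambda\langle g_k,d_k\rangle-\frac{L\lambda^2}2\|d_k\|^2$. This proves (3.4). □

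Convergence therefore follows from a suitable lower bound on $\|d_k\|$. To make this precise, we adapt the usual finite length argument [2, 3] to the even and odd subsequences.

A *desingularizing function* is a continuous concave function $\theta:[0,\eta)\to[0,\infty)$ with $\theta(0)=0$ and a continuous positive derivative on $(0,\eta)$.

**Lemma 3.2.** *Let $\mathbb B_{2r}(z_0)\subset U$. Assume one of the following.*

(a) *There is a desingularizing function $\theta$ such that $e_0:=\frac{3\lambda}4\|g_0\|^2<\eta$, $\lambda\|g_0\|+4\theta(e_0)\le r$, and*
$$\theta'(E_k)\|d_k\|\ge1\qquad\text{whenever }z_k,z_{k+1}\in\mathbb B_r(z_0)\text{ and }0<E_k<\eta .$$

(b) *There is $\kappa\ge\lambda$ such that $7\kappa\|g_0\|\le r$ and*
$$\kappa\|d_k\|\ge\lambda\|g_k\|\qquad\text{whenever }z_k,z_{k+1}\in\mathbb B_r(z_0).$$

*Then $(z_k)$ stays in $\mathbb B_r(z_0)$ and converges to a zero $z^*$ of $T$. In case (b),*
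$$\|g_k\|^2\le3\Big(1-\frac{\lambda^2}{3\kappa^2}\Big)^k\|g_0\|^2\qquad\text{and}\qquad\|z_k-z^*\|\le6\kappa\|g_k\|. \tag{3.5}$$

*Proof.* (a) We have $z_1\in\mathbb B_r(z_0)$ and $E_0\le e_0$. Suppose that $z_0,\dots,z_{k+1}\in\mathbb B_r(z_0)$. By (3.2),
$$\|z_{k+2}-z_k\|\le\lambda L\|z_{k+1}-z_k\|\le r,$$
so $z_{k+2}\in U$ and Lemma 3.1 applies. For $j\le k$ with $E_j>0$, concavity gives
$$\theta(E_j)-\theta(E_{j+1})\ge\frac\lambda4\,\theta'(E_j)\|d_j\|^2\ge\frac14\|z_{j+2}-z_j\|. \tag{3.6}$$
If $E_j=0$, the sequence is constant from index $j$ on, and both ends of (3.6) vanish. Summing over $j$ yields
$$\|z_{k+2}-z_0\|\le\|z_1-z_0\|+4\theta(e_0)\le r.$$
By induction, all the iterates lie in $\mathbb B_r(z_0)$.

By (3.6), the even and odd subsequences converge, and $d_k\to0$. If $E_k$ had a positive limit, $\theta'(E_k)$ would be bounded, contrary to the hypothesis. So $E_k\to0$ and $g_k\to0$. The two subsequences therefore have a common limit $z^*$, which is a zero of $T$. Summing (3.6) from $k$ onwards gives $\|z_k-z^*\|\le4\theta(E_k)$.

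(b) By (3.3), we have $E_k\le\frac{3\kappa^2}{4\lambda}\|d_k\|^2$ whenever $z_k,z_{k+1}\in\mathbb B_r(z_0)$. Hence (a) holds with $\theta(t)=\kappa\sqrt{3t/\lambda}$, because $\theta(e_0)=\frac32\kappa\|g_0\|$. Likewise $\theta(E_k)\le\frac32\kappa\|g_k\|$. Finally, (3.4) gives $E_{k+1}\le(1-\lambda^2/(3\kappa^2))E_k$, and (3.5) follows from (3.3). □

**Theorem 3.3** (Convergence for expansive gradients)**.** *Let $T$ be $\kappa$-expansive on $U$, and suppose that $U$ contains the ball with center $z_0$ and radius $14\kappa\|T(z_0)\|$. Then (3.1) converges linearly to the unique zero of $T$ in $U$. For $\lambda=1/(2L)$,*
$$\|T(z_k)\|\le\sqrt3\,\exp\Big(-\frac{k}{24(\kappa L)^2}\Big)\|T(z_0)\|.$$
*If $U=X$, this holds for every starting point.*

*Proof.* We have $\kappa\ge1/L\ge\lambda$ and $\kappa\|d_k\|\ge\|z_{k+1}-z_k\|=\lambda\|g_k\|$. Apply Lemma 3.2(b) with $r=7\kappa\|g_0\|$. □

The existence of the zero is part of the conclusion. So in Hilbert spaces Theorem 2.4 is constructive: $O((\kappa'L)^2\log(2/\varepsilon))$ evaluations of $T$ reduce the residual by a factor $\varepsilon$, where $\kappa'=\kappa+\|B\|$.

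**Remark 3.4.** If $U=X$, global convergence only requires that $T$ be injective with a uniformly continuous inverse on its range. Indeed, Lemma 3.1 gives $d_k\to0$, hence $\lambda\|g_k\|=\|z_{k+1}-z_k\|\to0$, and then $(z_k)$ is a Cauchy sequence. In particular, such a Lipschitz gradient is onto.

## 4. Inner prederivatives and rates of convergence

We now drop expansiveness. Let $\bar z\in U$ satisfy $T(\bar z)=0$, and assume that
$$T\text{ has an inner prederivative }D\text{ at }\bar z\text{ for }0\text{ with }\operatorname{dom}D=X. \tag{4.1}$$
Since $T$ is single-valued, (4.1) means that $D$ is single-valued, positively homogeneous, and
$$T(\bar z+w)=D(w)+o(\|w\|). \tag{4.2}$$
In finite dimensions, (4.1) holds whenever the Lipschitz mapping $T$ is directionally differentiable at $\bar z$, for instance when it is definable. It can also be deduced from an inner prederivative of $F$.

**Proposition 4.1.** *Let $F$ be potential at $\bar x$ for $0$, and let $H$ be an inner prederivative of $F$ there. If $D:=(H^{-1}+B)^{-1}$ has full domain, then it satisfies (4.1), and $\|D^{-1}\|^+\le\|H^{-1}\|^++\|B\|$.*

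*Proof.* Put $c:=1+L\|B\|$ and fix $\delta\in(0,1)$. For every sufficiently small $(h,v)\in\operatorname{gph}H$ there is $y\in F(\bar x+h)$ with $\|y-v\|\le\delta\|h\|$. By (1.1), $y=T(\bar z+h+By)$. So $w:=h+Bv$ satisfies
$$\|T(\bar z+w)-v\|\le c\,\delta\|h\|. \tag{4.3}$$

Applying this to $(th,tv)$ with $t\downarrow0$ shows that $v=\lim_{t\downarrow0}T(\bar z+tw)/t$ for every $(h,v)\in\operatorname{gph}H$. Hence $\|v\|\le L\|w\|$ and $\|h\|\le c\|w\|$. Thus $(h,v)$ is small whenever $w$ is, and (4.3) gives (4.2). The bound on the outer norm is immediate. □

The proofs below use the function
$$\Phi(u,v):=\varphi(v)-\varphi(u)-\frac{\|v-u\|^2}{2\lambda}.$$
Let $\zeta_k:=(z_k,z_{k+1})$ for even $k$, and $\zeta_k:=(z_{k+1},z_k)$ for odd $k$. From (3.1) we obtain
$$\Phi(\zeta_k)=E_k,\qquad\nabla\Phi(\zeta_k)=\begin{cases}(0,d_k)&\text{if }k\text{ is even},\\(-d_k,0)&\text{if }k\text{ is odd}.\end{cases} \tag{4.4}$$

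The next theorem shows that the outer norm condition of Theorem 2.1 characterizes linear convergence. Metric regularity is not assumed.

**Theorem 4.2** (Criterion for linear convergence)**.** *Under (4.1), the following assertions are equivalent.*

(i) $\|D^{-1}\|^+<\infty$.

(ii) *There are $C>0$ and $q\in(0,1)$ such that, for all $z_0$ near $\bar z$, the iteration (3.1) is well defined and $\|z_k-\bar z\|\le Cq^k\|z_0-\bar z\|$ for all $k$.*

*For any $\kappa>\|D^{-1}\|^+$, one may take $C=\sqrt3\,\kappa L$ and $q^2=1-\lambda^2/(48\kappa^2)$.*

*Proof.* (i) ⇒ (ii). By (4.2),
$$\|z-\bar z\|\le\kappa\|T(z)\|\qquad\text{for }z\text{ near }\bar z. \tag{4.5}$$
In particular $\kappa L\ge1$, so $\lambda\le\kappa/2$. Integrating (4.2) along rays gives an approximate Euler identity:
$$2\big(\varphi(\bar z+w)-\varphi(\bar z)\big)=\langle T(\bar z+w),w\rangle+o(\|w\|^2).$$
Consequently, with $\bar\zeta:=(\bar z,\bar z)$,
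$$\langle\nabla\Phi(\zeta),\zeta-\bar\zeta\rangle=2\Phi(\zeta)+o(\|\zeta-\bar\zeta\|^2). \tag{4.6}$$

Let $z_k$ be near $\bar z$. By (4.5), both $z_k$ and $z_{k+1}$ lie within $\frac32\kappa\|g_k\|$ of $\bar z$. By (3.3), the remainder in (4.6) at $\zeta_k$ is therefore $o(E_k)$. Using (4.4), we find a neighborhood of $\bar z$ such that, whenever $z_k$ belongs to it,
$$(-1)^k\langle d_k,z_{k+1}-\bar z\rangle\ge\frac32E_k. \tag{4.7}$$
It follows that $\frac32\kappa\|d_k\|\|g_k\|\ge\frac38\lambda\|g_k\|^2$, that is, $4\kappa\|d_k\|\ge\lambda\|g_k\|$. For $z_0$ near $\bar z$, Lemma 3.2(b) applies with $4\kappa$ in place of $\kappa$. Together with (4.5) and $\|g_0\|\le L\|z_0-\bar z\|$, it gives (ii) with the stated constants.

(ii) ⇒ (i). Fix $k$ with $Cq^k\le1/2$. Lemma 3.1 gives $\|g_j\|\le\sqrt3\|g_0\|$ for all $j$. Hence
$$\|z_0-\bar z\|\le2\|z_k-z_0\|\le2\sqrt3\,k\lambda\|T(z_0)\|.$$
Take $z_0=\bar z+tw$ and let $t\downarrow0$. This yields $\|w\|\le2\sqrt3\,k\lambda\|D(w)\|$ for all $w$. □

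Inequality (4.7) is a star-convexity property of a gap function. This lets us use the accelerated scheme with line search of [10, 16], and so reduce the cost from quadratic to nearly linear in $\kappa L$. We include the proof because our gap function is star-convex only locally and can only be evaluated approximately.

**Theorem 4.3** (Acceleration)**.** *Assume (4.1), let $\kappa>\|D^{-1}\|^+$, and put $K:=\kappa L$. There is a deterministic method, using the constants $L$ and $\kappa$, with the following property. From every point sufficiently close to $\bar z$, and for every $\varepsilon\in(0,1)$, it reduces $\|T\|$ by the factor $\varepsilon$ with*
$$O\big(K\log^2(2K)\log(2/\varepsilon)\big)$$
*evaluations of $\varphi$ and $T$. The implied constant is absolute.*

*Proof.* Dividing $\varphi$ by $L$, we may assume that $L=1$ and $\kappa=K\ge1$. Take $\lambda=1/2$. All implied constants below are absolute.

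*Step 1: the gap function.* For $z$ near $\bar z$, the mapping $p\mapsto z-\frac12T(p)$ is a $\frac12$-contraction of the ball of radius $2\|z-\bar z\|$ about $\bar z$. Its fixed point $p(z)$ is $2$-Lipschitz in $z$. Set $V(z):=\Phi(p(z),z)$.

The iteration (3.1) started at $p(z)$ has $z_1=z$ and $E_0=V(z)$. By (4.4), the first partial gradient of $\Phi$ vanishes at $(p(z),z)$. So $V$ is differentiable, and $\nabla V(z)=T(z)-T(p(z))$ is $3$-Lipschitz. Moreover, $\frac12\|T(p(z))\|\le\|T(z)\|\le\frac32\|T(p(z))\|$. Thus (3.3), (4.5) and (4.7) give, near $\bar z$,
$$\|T(z)\|^2\le18V(z),\qquad\|z-\bar z\|\le K\|T(z)\|,\qquad\langle\nabla V(z),z-\bar z\rangle\ge V(z). \tag{4.8}$$

It suffices to halve the residual at a point $a$ near $\bar z$, and then to repeat. Let $g:=\|T(a)\|>0$. Replacing $\varphi$ by $g^{-2}\varphi(g\,\cdot)$ preserves all the constants, so we may assume that $g=1$. If the original residual is small enough, the preceding facts hold on $\mathbb B_{100K^2}(\bar z)$. On this ball, $V$ and $\nabla V$ can be computed with error at most $\tau\in(0,1)$ by $O(\log(2K/\tau))$ steps of the contraction.

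*Step 2: the line search.* Let $u,v\in\mathbb B_{11K^2}(\bar z)$ and $\delta\in(0,1)$. We seek $w\in[u,v]$ such that
$$V(w)\le V(u)+\delta\qquad\text{and}\qquad\langle\nabla V(w),w-v\rangle\le\delta. \tag{4.9}$$
The function $h(t):=V(u+t(v-u))$ has an $M$-Lipschitz derivative, where $M:=1500K^4$. Let $\sigma$ be a power of $2$ in $[\delta/(4M),\delta/(2M)]$. Let $\tilde h$ denote values of $h$ computed with error at most $\delta\sigma/4$.

If $\tilde h(1)\le\tilde h(0)$, take $w=v$. Otherwise, bisection finds $t$ with $\tilde h(t)\le\tilde h(0)<\tilde h(t+\sigma)$. Then $h'(t)\ge-\delta/2-M\sigma\ge-\delta$, and $w=u+t(v-u)$ satisfies (4.9). The cost is $O(\log^2(2K/\delta))$ evaluations.

*Step 3: the iteration.* Put $u_0=v_0=a$, $\alpha_j:=(j+1)/6$ and $A_j:=j(j+1)/12$. Then $A_{j+1}=A_j+\alpha_j\ge3\alpha_j^2$. Given $u_j$ and $v_j$, find $w_j$ as in (4.9), compute $G_j$ with $\|G_j-\nabla V(w_j)\|\le\delta$, and set
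$$u_{j+1}:=w_j-\tfrac13G_j,\qquad v_{j+1}:=v_j-\alpha_jG_j .$$
Let $P_j:=A_jV(u_j)+\frac12\|v_j-\bar z\|^2$, so that $P_0\le K^2/2$.

Suppose that $j<m:=\lceil30K\rceil$, $P_j\le K^2$ and $\|u_j-\bar z\|\le11K^2$. Then $\|v_j-\bar z\|\le2K$, $\|G_j\|\le34K^2$ and $\|u_{j+1}-\bar z\|\le23K^2$. The Lipschitz continuity of $\nabla V$ gives
$$V(u_{j+1})\le V(w_j)-\tfrac16\|G_j\|^2+O(K^2\delta).$$
By (4.8) and (4.9), $\langle\nabla V(w_j),v_j-\bar z\rangle\ge V(w_j)-\delta$. Hence
$$\tfrac12\|v_{j+1}-\bar z\|^2\le\tfrac12\|v_j-\bar z\|^2-\alpha_jV(w_j)+\tfrac12\alpha_j^2\|G_j\|^2+O(K^2\delta).$$
Multiply the first inequality by $A_{j+1}$, add the second, and use (4.9). This gives $P_{j+1}\le P_j+O(K^4\delta)$.

Take $\delta$ to be a sufficiently small absolute multiple of $K^{-3}$. The errors of $m$ steps then add up to at most $K^2/2$, so $P_{j+1}\le K^2$. This implies $V(u_{j+1})\le6K^2$ and, by (4.8), $\|u_{j+1}-\bar z\|\le11K^2$. The induction therefore continues up to $j=m$, where
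$$\|T(u_m)\|^2\le\frac{18K^2}{A_m}\le\frac{216K^2}{m^2}<\frac14 .$$
The residual has been halved with $O(K\log^2(2K))$ evaluations. □

## 5. Definable inclusions and constrained optimization

For definable potentials, local convergence requires no regularity. The solutions may be degenerate, need not be isolated, and may disappear under perturbation.

We use Kurdyka's inequality ([14]; see [3] for the concavity of $\theta$). It states that if $\Phi$ is a definable $C^1$ function on a bounded open definable set, then there is a desingularizing function $\theta$ on some $[0,\eta)$ such that
$$\theta'(\Phi(\zeta))\,\|\nabla\Phi(\zeta)\|\ge1\qquad\text{whenever }0<\Phi(\zeta)<\eta . \tag{5.1}$$

**Theorem 5.1** (Convergence without regularity)**.** *Let $X=\mathbb R^n$, let $\varphi$ be definable, and let $\bar z\in U$ be any zero of $T$. For every $\varepsilon>0$ there is $\delta>0$ such that, from each $z_0\in\mathbb B_\delta(\bar z)$, the iteration (3.1) stays in $\mathbb B_\varepsilon(\bar z)$ and converges to a zero of $T$. If $T$ is piecewise affine, the distance to the limit is bounded by a geometric sequence.*

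*Proof.* We may assume that $\mathbb B_\varepsilon(\bar z)\subset U$. Apply (5.1) to the function $\Phi$ of Section 4, on the interior of $\mathbb B_\varepsilon(\bar z)\times\mathbb B_\varepsilon(\bar z)$. Take $r=\varepsilon/3$ and $\delta\le r$. By (4.4), the gradient inequality in Lemma 3.2(a) holds. Since $\|g_0\|\le L\delta$, the remaining conditions of that lemma hold for small $\delta$. This proves the first assertion.

Now let $T$ be piecewise affine, and translate so that $\bar z=0$. Near the origin, $\nabla\Phi$ agrees with a positively homogeneous piecewise linear mapping $\Gamma$, and $\Phi(\zeta)=\frac12\langle\Gamma(\zeta),\zeta\rangle$. So $\Phi$ and $\nabla\Phi$ both vanish on $\Sigma:=\Gamma^{-1}(0)$ near the origin.

Robinson's theorem on polyhedral mappings [19] gives $d(\zeta,\Sigma)\le C\|\Gamma(\zeta)\|$ for small $\zeta$. Expanding $\Phi$ at a nearest point of $\Sigma$, we get $\Phi(\zeta)\le C'\|\nabla\Phi(\zeta)\|^2$. By (3.3) and (4.4), $\frac\lambda4\|g_k\|^2\le C'\|d_k\|^2$ near the origin. After decreasing $\varepsilon$ and $\delta$, Lemma 3.2(b) applies. □

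Theorem 5.1 applies to every definable inclusion of the form in Proposition 1.3(ii). For constrained optimization, the method can be made explicit. Consider the problem
$$\min f(x)\quad\text{s.t.}\quad c(x)\in C,$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^{1,1}$, and $C$ is nonempty, closed and convex. A pair $(x,p)$ is a KKT pair if $\nabla f(x)+c'(x)^*p=0$ and $p\in N_C(c(x))$. Let $\Pi_C$ denote the projection onto $C$, and consider the iteration
$$\begin{aligned}r_k&=c(x_k)-\Pi_C\big(c(x_k)+p_k\big),\\x_{k+1}&=x_k+(-1)^k\lambda\big(\nabla f(x_k)+c'(x_k)^*(p_k+r_k)\big),\\p_{k+1}&=p_k+(-1)^k\lambda\,r_k .\end{aligned} \tag{5.2}$$

**Corollary 5.2.** *Let $f$, $c$ and $C$ be definable, and let $(\bar x,\bar p)$ be any KKT pair. For every sufficiently small $\lambda>0$ there is a neighborhood of $(\bar x,\bar p)$ from which (5.2) converges to a KKT pair. If $f$ is quadratic, not necessarily convex, $c$ is affine and $C$ is polyhedral, the convergence is geometric.*

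*Proof.* The augmented Lagrangian
$$\varphi(x,p):=f(x)+\tfrac12d\big(c(x)+p,C\big)^2-\tfrac12\|p\|^2$$
is definable and $C^{1,1}$. Its gradient is $\big(\nabla f(x)+c'(x)^*(p+r),\,r\big)$, where $r=c(x)-\Pi_C(c(x)+p)$. Since $r=0$ is equivalent to $p\in N_C(c(x))$, the critical points of $\varphi$ are exactly the KKT pairs. The iteration (5.2) is (3.1) for this function, and in the quadratic case the gradient is piecewise affine. Apply Theorem 5.1. □

No constraint qualification, strict complementarity or second order condition is used. The limit is a KKT pair, and need not correspond to a minimizer.

## 6. Comparison with other results

We first show the role of the main hypotheses. A *span method* is one whose evaluation points and output satisfy $z_k\in z_0+\operatorname{span}\{T(z_0),\dots,T(z_{k-1})\}$. Both of our methods are of this kind.

**Example 6.1** (The potential)**.** The unilateral shift on $\ell_2$ is an isometry that is not open, so Theorem 2.3 fails without a potential. The bilateral shift $S$ on $\ell_2(\mathbb Z)$ is unitary. Yet a span method for $T(z)=Sz-e_0$, started at $0$, never leaves the span of $e_0,e_1,\dots$, on which $\|T\|\ge1$.

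**Example 6.2** (Reflexivity)**.** On $X=c_0\times\ell_1$, let $\varphi(a,b)=\sum_ia_ib_i$. Its derivative $(a,b)\mapsto(b,a)$ is Lipschitz and expansive. Its range $\ell_1\times c_0$ has empty interior in $X^*=\ell_1\times\ell_\infty$.

**Example 6.3** (The prederivative)**.** Let $T:\mathbb R\to\mathbb R$ be odd and continuous, equal to $4^j$ on $[4^j,2\cdot4^j]$ and affine on $[2\cdot4^j,4^{j+1}]$, for all $j\in\mathbb Z$. It is $\frac32$-Lipschitz and satisfies $|z|\le2|T(z)|$. Nevertheless, (3.1) has period two from every point $z_0=4^j$. So the error bound (4.5) cannot replace the hypotheses of Theorem 4.2.

**Example 6.4** (The rate)**.** This is the classical chain argument. Let $K\ge2$, $q=1-1/K$, and $M=I-qS$, where $S$ is the unilateral shift. The gradient $T$ of $\varphi(a,b)=\langle b,Ma\rangle$ is linear, $2$-Lipschitz and $K$-expansive.

Start a span method at $z_0=(tM^{-1}e_1,0)$, with $t>0$ arbitrarily small. Both components of $z_k-z_0$ are supported on the first $k$ coordinates. Hence the second component of $T(z_k)$ has scalar product $t$ with $(1,q^{-1},\dots,q^{-k},0,\dots)$, and
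$$\|T(z_k)\|\ge K^{-1/2}q^k\|T(z_0)\|.$$
Reducing the residual by a factor $\varepsilon\le1/K$ thus takes at least $\frac K4\log(1/\varepsilon)$ evaluations. Among span methods, Theorem 4.3 is therefore optimal up to the factor $\log^2(2K)$.

**Inverse mapping theorems.** In finite dimensions, Theorems 2.3 and 2.4 follow from Brouwer's invariance of domain, which also underlies Kummer's inverse function theorem [13]. In infinite dimensions, the classical substitutes require monotonicity, a compact perturbation of the identity, or a derivative with small oscillation [5].

Nirenberg [17] asked whether a continuous expansive self-mapping of a Hilbert space is onto when its range has interior points. Ives and Preiss [11] showed that it need not be. Theorem 2.3 gives a positive answer for gradients that are locally Hölder with exponent greater than $1/2$, with no assumption on the range. It extends to nonlinear mappings the fact that a self-adjoint operator which is bounded below is invertible.

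**Iterative methods.** The main existing approaches need hypotheses that Theorem 3.3 does not.

* Nonsmooth Newton methods [8, 18] are faster locally, but they use generalized derivatives of the mapping and a property such as semismoothness.
* Extragradient methods use only values, but require monotonicity or a substitute such as the weak Minty condition [7].
* Gradient descent on $\|T\|^2$ is analyzed in [1] under a Lipschitz condition on the Hessian of $\varphi$.

In our setting $\|T\|$ is merely Lipschitz. For general Lipschitz functions, a lower bound on the slope does not prevent local methods from needing exponentially many evaluations in the dimension [12].

Steps of alternating sign are not new. For a symmetric matrix $A$, two steps of (3.1) give the classical Richardson iteration with matrix $I-\lambda^2A^2$. Local convergence at a nondegenerate critical point of a $C^2$ function follows from this by linearization. The closest nonlinear work we know is that of Shugart and Altschuler [20], who use periodically negative steps for convex-concave problems.

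Two other ingredients have precedents. Energies depending on two consecutive iterates are used for symmetric neural networks [15], and the function $V$ of Section 4 is a regularized gap function in the spirit of [4]. What appears to be new is Lemma 2.2, the validity of Lemma 3.1 for every Lipschitz gradient, and the consequences drawn from them.

Two questions remain open. We do not know whether Theorem 2.3 holds for gradients that are merely continuous. Nor do we know whether the factor $(\kappa L)^2$ in the global bound of Theorem 3.3 can be lowered by another method: Theorem 4.3 does so only near a solution at which an inner prederivative with full domain exists.

## References

[1] J. Abernethy, K.A. Lai and A. Wibisono, Last-iterate convergence rates for min-max optimization: convergence of Hamiltonian gradient descent and consensus optimization. In *Algorithmic Learning Theory*, PMLR **132** (2021).

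[2] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** (2005) 531–547.

[3] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.* **35** (2010) 438–457.

[4] G. Auchmuty, Variational principles for variational inequalities. *Numer. Funct. Anal. Optim.* **10** (1989) 863–874.

[5] K.C. Chang and S. Li, A remark on expanding maps. *Proc. Amer. Math. Soc.* **85** (1982) 583–586.

[6] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*. Longman, Harlow (1993).

[7] J. Diakonikolas, C. Daskalakis and M.I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization. In *Artificial Intelligence and Statistics*, PMLR **130** (2021).

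[8] A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd edition. Springer, New York (2014).

[9] M.H. Geoffroy and Y. Marcelin, A concept of inner prederivative for set-valued mappings and its applications. *ESAIM: COCV* **24** (2018) 1059–1074.

[10] O. Hinder, A. Sidford and N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond. In *Conference on Learning Theory*, PMLR **125** (2020).

[11] D. Ives and D. Preiss, Solution to a problem of Nirenberg concerning expansive maps. *Proc. Amer. Math. Soc.* **149** (2021) 301–310.

[12] G. Kornowski, S. Padmanabhan and O. Shamir, On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. Preprint arXiv:2409.10323 (2024).

[13] B. Kummer, Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. *J. Optim. Theory Appl.* **70** (1991) 561–582.

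[14] K. Kurdyka, On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **48** (1998) 769–783.

[15] C.M. Marcus and R.M. Westervelt, Dynamics of iterated-map neural networks. *Phys. Rev. A* **40** (1989) 501–504.

[16] Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.* **36** (2021) 773–810.

[17] L. Nirenberg, *Topics in Nonlinear Functional Analysis*. Courant Institute, New York (1974).

[18] L. Qi and J. Sun, A nonsmooth version of Newton's method. *Math. Program.* **58** (1993) 353–367.

[19] S.M. Robinson, Some continuity properties of polyhedral multifunctions. *Math. Program. Stud.* **14** (1981) 206–214.

[20] H. Shugart and J.M. Altschuler, Negative stepsizes make gradient-descent-ascent converge. Preprint (2025).
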